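# On Nearly Minimal Identification of Recursively Enumerable Classes up to Finite Variants

Claude

*Autonomous unpublished manuscript*

#### Abstract

A class of recursive functions is $*$-isolated iff each of its recursively enumerable (r.e.) subclasses contains only finitely many functions up to finite variants. Chen [Che81] conjectured that, for $n\in N$, all classes in $\mathbf{MEx}^*_n$ are $*$-isolated. Jain [Jai99] gave a counterexample in $\mathbf{MEx}^*_1$.

We show that *every* r.e. class $\mathcal A$ has the same finite variants as some r.e. class in $\mathbf{MEx}^*_1$. If $\mathcal A$ is not $*$-isolated then, for each $n\ge1$, the latter class can instead be chosen in $(\mathbf{Ex}_0\cap\mathbf{MEx}^*_n)-\mathbf{MEx}^*_{n-1}$. We measure the failure of isolation by a rank, and show that the largest rank in $\mathbf{MEx}^*_n$ is exactly $n$. Finally, we place arbitrary nondecreasing bounds on the errors of the learner and of the programs with which it is compared, and determine exactly for which bounds the conjecture holds.

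## 1 Introduction

The notions used in this section are defined precisely in Sections 2 and 3. In Gold's model [Gol67], a machine reads the values of a recursive function $f$ and has to settle eventually on a program for $f$. In the nearly minimal model of Freivalds [Fre75], this program must also be bounded by a recursive function of the least program for $f$. The criterion $\mathbf{MEx}^a_n$ of Chen [Che81, Che82] asks for such a program, while permitting $a$ errors and at most $n$ mind changes. The value $a=*$ permits any finite number of errors.

Chen [Che81] proved that the classes in $\mathbf{MEx}^m_n$, for $m,n\in N$, and those in $\mathbf{MEx}^*_0$ are $*$-isolated. He conjectured the same for $\mathbf{MEx}^*_n$. Jain [Jai99] disproved this by constructing one particular r.e. class in $\mathbf{MEx}^*_1$, made of nearly self-describing functions and functions of finite support. His theorem is the closest earlier result, and we know of no later strengthening of it. In related work, Case, Jain and Sharma [CJS96] showed that infinite r.e. classes cannot be identified exactly if all conjectures have to be nearly minimal. Ambainis, Case, Jain and Suraj [ACJS04] studied size bounds that are only limit-recursive.

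We determine how far the conjecture fails, in three respects.

- **Which classes occur.** Up to finite variants, every r.e. class occurs as an r.e. class in $\mathbf{MEx}^*_1$. For example, some r.e. class in $\mathbf{MEx}^*_1$ contains a finite variant of every primitive recursive function. The learner outputs only total programs. For any limit-recursive $D$ fixed in advance, its final program can be made smaller than every program $e$ that computes the input with at most $D(e)$ errors.

- **What further mind changes give.** We define a rank that is $0$ exactly for the $*$-isolated classes. Classes in $\mathbf{MEx}^*_n$ have rank at most $n$, so Jain's class has rank $1$. We attain rank $n$ for every $n$. Moreover, let $\mathcal A$ be r.e. and not $*$-isolated, and let $n\geq 1$. Our class for $\mathcal A$ and $n$ is identifiable with no errors and no mind changes when size is ignored. Yet with fewer than $n$ mind changes the final programs must grow like the busy beaver function.

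- **Where the conjecture is true.** Bound the errors of the learner by a nondecreasing function $u$, and those of the competing programs by a nondecreasing function $d$. With $n\in N$ mind changes, the conjecture fails iff $n\ge1$, $u$ dominates the busy beaver function after a recursive change of argument, and $d$ is bounded by a limit-recursive function. Whenever it fails, every r.e. class occurs up to finite variants.

From [Jai99] we take the idea of diagonalizing against small programs while turning the failed attempts into finite variants of one fixed function. We arrange the attempts in a tree, in which a failed attempt falls back to its nearest surviving ancestor. The upper bounds extend Chen's results, and use the recursion theorem in the manner of Blum [Blu67].

## 2 Notation

For background in recursion theory see [Rog67]. $N$ is $\{0,1,2,\ldots\}$, and $*$ is a symbol larger than every member of $N$. We put $\max(\emptyset)=0$. We fix an acceptable programming system $\varphi$. $\mathcal R$ is the class of total recursive functions, and other calligraphic letters denote its subclasses. $\operatorname{MinProg}(f)$ is the least $e$ with $\varphi_e=f$.

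For partial functions $\eta,\eta'$, $\operatorname{dist}(\eta,\eta')$ is the number of inputs on which they differ. An input on which exactly one of them is defined counts as a difference. We write $\eta=^m\eta'$ if this number is at most $m$, and $\eta=^*\eta'$ if it is finite. Let
$$[\mathcal C]=\{f\in\mathcal R\mid(\exists g\in\mathcal C)[f=^*g]\}.$$
A class is *r.e.* iff it is empty or equals $\{g_i\mid i\in N\}$, where $g_i(x)$ is a total recursive function of $i$ and $x$. Enumerations of r.e. classes are always taken to be of this kind.

Let $K=\{y\mid\varphi_y(0)\downarrow\}$. A function $D:N\to N$ is *limit-recursive* iff $D(x)=\lim_s\delta(x,s)$ for some recursive $\delta$. This holds iff $D$ is recursive in $K$, and then $K$ also computes, from $x$, a stage after which $\delta(x,\cdot)$ is constant [Sho59].

We use the following form of the busy beaver function [Rad62]:
$$B(x)=\max\{\varphi_y(0)\mid y\le x,\ y\in K\}.$$
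A nondecreasing $u:N\to N\cup\{*\}$ is *large* iff there is a recursive $r$ such that $B(x)\le u(r(x))$ for all $x$. If $u$ takes the value $*$, it is large. A large function with values in $N$ computes $K$, and so is not recursive. If a nondecreasing $u$ is not large, then
$$\text{for every recursive }p\text{ there is a }y\in K\text{ with }u(p(y))<\varphi_y(0).\tag{†}$$
Otherwise $r(x)=\max\{p(y)\mid y\le x\}$ would show that $u$ is large.

## 3 Learning Paradigms

We write $f[s]$ for the sequence $f(0),\ldots,f(s-1)$.

**Definition 1** [Gol67] A *learning machine* $\mathbf M$ is a recursive map from finite sequences of natural numbers to $N\cup\{?\}$ such that, once it outputs a number on a sequence, it outputs numbers on all extensions. If $\mathbf M(f[s])=q\in N$ for all but finitely many $s$, we write $\mathbf M(f)=q$.

A *mind change* of $\mathbf M$ on $f$ is an $s$ with $?\ne\mathbf M(f[s])\ne\mathbf M(f[s+1])$. We write $\mathbf M_0(f)$ for the first number output on $f$. For $k>0$, $\mathbf M_k(f)$ is the new output at the $k$-th mind change. These are undefined if there is no such output. For an r.e. class $\{t_i\mid i\in N\}$, the value $\mathbf M_k(t_i)$ is a partial recursive function of $k$ and $i$.

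### 3.1 Explanatory Function Identification

**Definition 2** [Gol67, BB75, CS83] Let $a,b\in N\cup\{*\}$. $\mathbf M$ $\mathbf{Ex}^a_b$-*identifies* $\mathcal C$ iff, for each $f\in\mathcal C$, $\mathbf M(f)$ is defined, $\varphi_{\mathbf M(f)}=^af$, and $\mathbf M$ makes at most $b$ mind changes on $f$. The collection of classes so identified by some machine is $\mathbf{Ex}^a_b$.

We abbreviate $\mathbf{Ex}^0_0$ to $\mathbf{Ex}_0$, and $\mathbf{Ex}^*_*$ to $\mathbf{Ex}^*$.

### 3.2 Nearly Minimal Identification

**Definition 3** [Fre75, Che82] $\mathcal C\in\mathbf{MEx}^a_b$ iff there are a machine $\mathbf M$ that $\mathbf{Ex}^a_b$-identifies $\mathcal C$ and a recursive $h$ such that $\mathbf M(f)\le h(\operatorname{MinProg}(f))$ for all $f\in\mathcal C$.

We may and do take $h$ to be nondecreasing. In $\mathbf{MEx}^*_n$ the learner may make any finite number of errors, while the programs with which it is compared may make none. The next definition lets both allowances vary.

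**Definition 4** For $d:N\to N\cup\{*\}$, let
$$\operatorname{MinProg}^d(f)=\min\{e\mid\varphi_e=^{d(e)}f\}.$$
Let $n\in N$, and let $u,d:N\to N\cup\{*\}$ be nondecreasing. Then $\mathcal C\in\mathbf{MEx}_n[u,d]$ iff there are a machine $\mathbf M$ that $\mathbf{Ex}^*_n$-identifies $\mathcal C$ and a nondecreasing recursive $h$ such that, for all $f\in\mathcal C$,
$$\mathbf M(f)\le h(\operatorname{MinProg}^d(f))\quad\text{and}\quad\operatorname{dist}(\varphi_{\mathbf M(f)},f)\le u(h(\operatorname{MinProg}(f))).$$

No computability is assumed of $u$ or $d$. For constant bounds we have $\mathbf{MEx}_n[a,0]=\mathbf{MEx}^a_n$. Since $\operatorname{MinProg}^d(f)\le\operatorname{MinProg}(f)$, we also have
$$\mathbf{MEx}_n[u,d]\subseteq\mathbf{MEx}_n[u,0]\subseteq\mathbf{MEx}^*_n.$$

### 3.3 Isolated Classes

**Definition 5** [Che81] $\mathcal F$ is an *$a$-cover* of $\mathcal T$ iff every member of $\mathcal T$ is $=^a$ to some member of $\mathcal F$. A class is *$a$-isolated* iff each of its r.e. subclasses has a finite $a$-cover.

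The earlier results are the following.

**Theorem 6** [Che81] *Let $m,n\in N$. Every class in $\mathbf{MEx}^m_n$ is $m$-isolated, and every class in $\mathbf{MEx}^*_0$ is $*$-isolated.*

**Theorem 7** [Jai99] *Some r.e. class in $\mathbf{MEx}^*_1$ is not $*$-isolated.*

A class fails to be $*$-isolated iff it has an r.e. subclass $\mathcal T$ such that $\mathcal T-[\mathcal F]$ is nonempty for all finite $\mathcal F$. We iterate this condition.

**Definition 8** $\mathcal C$ is *$0$-deep* iff it is nonempty. $\mathcal C$ is *$(k+1)$-deep* iff it has an r.e. subclass $\mathcal T$ such that $\mathcal T-[\mathcal F]$ is $k$-deep for every finite $\mathcal F$. We let $\operatorname{rank}(\mathcal C)\in N\cup\{\infty\}$ be the supremum of the $k$ for which $\mathcal C$ is $k$-deep, with $\operatorname{rank}(\emptyset)=0$.

Thus $\mathcal C$ is $*$-isolated iff its rank is $0$. A superclass of a $k$-deep class is $k$-deep. Taking $\mathcal F=\emptyset$ shows that a $(k+1)$-deep class is $k$-deep. Every $k$-deep class has a $k$-deep r.e. subclass: a singleton if $k=0$, and the witness $\mathcal T$ otherwise.

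Suppose an r.e. class $\{t_i\mid i\in N\}$ satisfies $t_i\ne^*t_j$ for all $i\ne j$. Removing $[\mathcal F]$, for finite $\mathcal F$, deletes finitely many $t_i$ and leaves a class of the same kind. By induction such a class has rank $\infty$. The constant functions are an example.

**Lemma 9** *Suppose $n\in N$, $\mathcal T$ is r.e., and $\mathbf M$ and $h$ witness $\mathcal T\in\mathbf{MEx}^*_n$. Then $Q=\{\mathbf M_n(f)\mid f\in\mathcal T,\ \mathbf M_n(f)\downarrow\}$ is finite.*

PROOF. Suppose $Q$ is infinite, and let $\mathcal T=\{t_i\mid i\in N\}$. By the recursion theorem there is a program $e$ that searches for an $i$ with $\mathbf M_n(t_i)\downarrow>h(e)$, and then computes $t_i$. The search succeeds. As no further mind change is allowed, $\mathbf M(t_i)>h(e)\ge h(\operatorname{MinProg}(t_i))$, a contradiction. ∎

**Proposition 10** *For $n\in N$, every class in $\mathbf{MEx}^*_n$ has rank at most $n$.*

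PROOF. We use induction on $n$. Let $\mathcal T$ be an r.e. subclass of the given class, and take $\mathbf M$ and $Q$ as in Lemma 9. Form $\mathcal F$ by choosing, for each $q\in Q$, one $f\in\mathcal T$ with $\mathbf M_n(f)=q$. Then $\mathbf M_n$ is undefined throughout $\mathcal T-[\mathcal F]$. This class is therefore empty if $n=0$, and belongs to $\mathbf{MEx}^*_{n-1}$ if $n>0$. In neither case is it $n$-deep. ∎

## 4 Main Theorem

**Theorem 11** *Let $\mathcal A$ be a nonempty r.e. class, let $n\ge1$ be a natural number, and let $D$ be limit-recursive. There exist an r.e. class $\mathcal S\in\mathbf{Ex}_0$ with $[\mathcal S]=[\mathcal A]$, and a machine $\mathbf M$ that $\mathbf{Ex}^*_n$-identifies $\mathcal S$ using only programs for members of $\mathcal A$, such that the following hold.*

1. *For all $f\in\mathcal S$, both $\mathbf M(f)$ and $D(\mathbf M(f))$ are less than $\operatorname{MinProg}^D(f)$. In particular, $\mathcal S\in\mathbf{MEx}^*_n$.*
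2. *There is a recursive $r$ such that $\operatorname{dist}(\varphi_{\mathbf M(f)},f)\le B(r(\operatorname{MinProg}(f)))$ for all $f\in\mathcal S$.*
3. *$\operatorname{rank}(\mathcal S)=\min(n,\operatorname{rank}([\mathcal A]))$.*
4. *Suppose $\mathcal A$ has no finite $*$-cover. If $\mathbf M'$ $\mathbf{Ex}^*_{n-1}$-identifies $\mathcal S$, and a nondecreasing $H:N\to N$ satisfies $\mathbf M'(f)\le H(\operatorname{MinProg}(f))$ for all $f\in\mathcal S$, then $H$ is large. In particular, $\mathcal S\notin\mathbf{MEx}^*_{n-1}$.*

*If the members of $\mathcal A$ are $\{0,1\}$-valued, then so are those of $\mathcal S$.*

PROOF. Let $\mathcal A=\{g_i\mid i\in N\}$, and let $\pi$ be recursive with $\varphi_{\pi(i)}=g_i$. Let $\delta$ be a recursive approximation to $D$. We replace $D(x)$ by the maximum of the finite set $\{x\}\cup\{\delta(x,s)\mid s\in N\}$. This only strengthens (1). So we may assume that $D(x)\ge x$ and that the relation $m\le D(x)$ is r.e.

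A *tag* is a pair $(i,Z)$, where $i\in N$ and $Z$ is a finite subset of $N$, given explicitly. Fix a recursive map from $N$ onto the tags that takes each value infinitely often.

A *node* is a sequence $\nu$ of natural numbers of length $|\nu|\le n$. The empty node is the *root*, and the nodes of length $n$ are the *leaves*. We write $\nu\preceq\mu$ if $\nu$ is a prefix of $\mu$, and $\nu\prec\mu$ if it is a proper prefix. The *children* of a non-leaf $\nu$ are its extensions $\nu c$ by one number. A node $\nu$ other than the root carries the tag of its last entry, which we denote by $(\ell(\nu),Z(\nu))$. For the root we put $\ell(\nu)=0$.

Informally, $\nu$ is an attempt to produce a finite variant of $g_{\ell(\nu)}$ that has no small program. The members of $Z(\nu)$ are programs whose halting cancels the attempt. We will construct binary strings $\sigma_\nu$, recursively in $\nu$, and an r.e. set of *cancelled* nodes. A node that is never cancelled *survives*. The construction will have four properties.

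(A) If $\nu\preceq\mu$, then $\sigma_\nu$ is a prefix of $\sigma_\mu$. For distinct leaves, neither string is a prefix of the other.

(B) The root survives. For each tag $(i,Z)$ with $Z\cap K=\emptyset$, every non-leaf has a surviving child with that tag.

(C) A node $\nu$ other than the root is cancelled if $Z(\nu)\cap K\ne\emptyset$.

(D) If $\nu$ survives and $f\in\mathcal R$ extends $\sigma_\nu$, then $\operatorname{MinProg}^D(f)>D(\pi(\ell(\nu)))$.

We first derive the theorem from these properties, and give the construction last.

**The class and the machine.** Fix an effective enumeration of the cancelled nodes. For a leaf $\lambda$, let $\lambda^s$ be its longest prefix not cancelled within $s$ steps. This exists since the root survives. As $s$ increases, $\lambda^s$ can only become shorter. So it changes at most $n$ times, and its limit $\lambda^\infty$ is the longest surviving prefix of $\lambda$. Define
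$$f_\lambda(x)=\begin{cases}\sigma_\lambda(x),&\text{if }x<|\sigma_\lambda|;\\ g_{\ell(\lambda^x)}(x),&\text{otherwise,}\end{cases}$$
and let $\mathcal S=\{f_\lambda\mid\lambda\text{ is a leaf}\}$.

The class $\mathcal S$ is r.e., and its members are $\{0,1\}$-valued if those of $\mathcal A$ are. We have $f_\lambda=^*g_{\ell(\lambda^\infty)}$. By (B), for every $i$ some surviving leaf has tag $(i,\emptyset)$. Hence $[\mathcal S]=[\mathcal A]$.

On input $f[s]$, the machine $\mathbf M$ looks among the first $s$ leaves, in a fixed effective listing, for a $\lambda$ such that $\sigma_\lambda$ is a prefix of $f[s]$. By (A) there is at most one. If there is one, $\mathbf M$ outputs $\pi(\ell(\lambda^s))$. Otherwise it outputs $?$. Thus $\mathbf M$ $\mathbf{Ex}^*_n$-identifies $\mathcal S$, and
$$\mathbf M(f_\lambda)=\pi(\ell(\lambda^\infty)).$$
A machine that finds $\lambda$ in the same way, and then outputs a fixed program for $f_\lambda$, shows that $\mathcal S\in\mathbf{Ex}_0$.

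**Proof of (1).** By (A), $f_\lambda$ extends $\sigma_{\lambda^\infty}$. By (D),
$$\operatorname{MinProg}^D(f_\lambda)>D(\mathbf M(f_\lambda))\ge\mathbf M(f_\lambda).$$

**Proof of (2).** For $j\le n$, let $v(e,j)$ be the following program, obtained recursively from $e$ and $j$. It searches for a leaf $\lambda$ such that $\varphi_e$ extends $\sigma_\lambda$. It then searches for an $s\ge|\sigma_\lambda|$ with $|\lambda^s|\le j$, and outputs $s$. Put $r(e)=\max\{v(e,j)\mid j\le n\}$.

Suppose $\varphi_e=f_\lambda$ and $j=|\lambda^\infty|$. Then $v(e,j)$ outputs some $s\le B(r(e))$. For $x\ge s$ we have $\lambda^x=\lambda^\infty$, and so $f_\lambda(x)=\varphi_{\mathbf M(f_\lambda)}(x)$. There are thus at most $B(r(e))$ errors. Now take $e=\operatorname{MinProg}(f_\lambda)$.

**Proof of (3).** The upper bound follows from Proposition 10 and $\mathcal S\subseteq[\mathcal A]$.

For the lower bound, call a set $P$ of tags *admissible* iff it is r.e. and $(i,Z)\in P$ implies $(i,Z')\in P$ for all finite $Z'\supseteq Z$. For such a $P$, let
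$$X(P)=\{i\mid(\exists Z)[(i,Z)\in P\wedge Z\cap K=\emptyset]\},\qquad\mathcal A(P)=[\{g_i\mid i\in X(P)\}].$$
Let $L(\nu,P)$ be the set of leaves $\lambda\succeq\nu$ such that every $\mu$ with $\nu\prec\mu\preceq\lambda$ has its tag in $P$. The class $\mathcal S(\nu,P)=\{f_\lambda\mid\lambda\in L(\nu,P)\}$ is r.e.

If $\nu$ survives and $\ell(\nu)\in X(P)$, then
$$\emptyset\ne\mathcal S(\nu,P)\subseteq\mathcal A(P).\tag{‡}$$
Indeed, $L(\nu,P)$ is nonempty because $P$ is. For $\lambda\in L(\nu,P)$, the node $\lambda^\infty$ is either $\nu$ or a surviving node with its tag in $P$. Using (C) in the second case, we get $\ell(\lambda^\infty)\in X(P)$.

*Claim.* Suppose $P$ is admissible, $\nu$ survives, $\ell(\nu)\in X(P)$, and $|\nu|+k\le n$. If $\mathcal A(P)$ is $k$-deep, then so is $\mathcal S(\nu,P)$.

We prove this by induction on $k$, for all $\nu$ and $P$. The case $k=0$ is given by (‡). Assume the hypotheses for $k+1$, and let $\mathcal F$ be finite. Then $\mathcal A(P)-[\mathcal F]$ is $k$-deep, so it has a $k$-deep r.e. subclass $\mathcal T=\{t_j\mid j\in N\}$.

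Let $z(i,j,m)$ be a program, obtained recursively from $i,j,m$, that halts iff there is an $x\ge m$ with $g_i(x)\ne t_j(x)$. Then $g_i\in[\mathcal T]$ iff $z(i,j,m)\notin K$ for some $j,m$. Put
$$P'=\{(i,Z)\in P\mid(\exists j,m)[z(i,j,m)\in Z]\}.$$
This set is admissible. Since $P$ is closed under enlarging $Z$,
$$X(P')=\{i\in X(P)\mid g_i\in[\mathcal T]\}.$$
Together with $\mathcal T\subseteq\mathcal A(P)$, this gives $\mathcal A(P')=[\mathcal T]$. In particular $\mathcal A(P')$ is $k$-deep, and $P'$ contains a tag $(i,Z)$ with $Z\cap K=\emptyset$.

By (B), $\nu$ has a surviving child $\mu$ with this tag. By the induction hypothesis, $\mathcal S(\mu,P')$ is $k$-deep. It is contained in $\mathcal S(\nu,P)$. By (‡) it is also contained in $[\mathcal T]$, which is disjoint from $[\mathcal F]$. Hence $\mathcal S(\nu,P)-[\mathcal F]$ is $k$-deep. As $\mathcal F$ was arbitrary and $\mathcal S(\nu,P)$ is r.e., the claim follows.

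Apply the claim to the root and the set $P$ of all tags. Then $\mathcal A(P)=[\mathcal A]$ and $\mathcal S(\nu,P)=\mathcal S$, which proves (3).

**Proof of (4).** Let $\mathcal A$, $\mathbf M'$ and $H$ be as in (4), and suppose that $H$ is not large. For finite $Y$, let $P_Y=\{(i,Z)\mid Y\subseteq Z\}$. The set $L(\nu,P_Y)$ is recursive, uniformly in $\nu$ and $Y$.

For $j=0,\ldots,n$ we find a surviving node $\nu_j$ of length $j$, a finite set $Y_j$ disjoint from $K$, and a finite set $Q_j$ of programs, such that:

(a) for all $\lambda\in L(\nu_j,P_{Y_j})$ and $k\ge n-j$, $\mathbf M'_k(f_\lambda)$ is undefined or lies in $Q_j$;

(b) no $q\in Q_j$ satisfies $\varphi_q=^*g_{\ell(\nu_j)}$.

This will be a contradiction. The node $\nu_n$ is a surviving leaf, so $f_{\nu_n}=^*g_{\ell(\nu_n)}$. By (a) and (b), no conjecture of $\mathbf M'$ on $f_{\nu_n}$ computes a finite variant of it.

For $j=0$, take the root and $Y_0=Q_0=\emptyset$. Condition (a) holds because $\mathbf M'$ makes at most $n-1$ mind changes on members of $\mathcal S$.

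Suppose that $j<n$ and that $\nu_j,Y_j,Q_j$ have been found. Put $k=n-j-1$. By the recursion theorem with parameters, there is a recursive $z$ such that program $z(y)$ acts as follows. It first computes $\varphi_y(0)$. It then searches for a leaf
$$\lambda\in L(\nu_j,P_{Y_j\cup\{z(y)\}})\quad\text{with}\quad\mathbf M'_k(f_\lambda)\downarrow>\varphi_y(0),$$
and halts with a code of the first one found. Let $p$ be recursive such that $\varphi_{p(y)}=f_\lambda$ whenever $z(y)$ returns $\lambda$. By (†), fix a $y\in K$ with $H(p(y))<\varphi_y(0)$.

Suppose the search for this $y$ returns a leaf $\lambda$. Then $z(y)\in K$. By (C), all $\mu$ with $\nu_j\prec\mu\preceq\lambda$ are cancelled, and so $f_\lambda=^*g_{\ell(\nu_j)}$. Moreover,
$$\mathbf M'_k(f_\lambda)>H(p(y))\ge H(\operatorname{MinProg}(f_\lambda)).$$
So the final conjecture on $f_\lambda$ is $\mathbf M'_{k'}(f_\lambda)$ for some $k'\ge k+1=n-j$. By (a) it lies in $Q_j$, which contradicts (b).

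The search therefore fails, and $z(y)\notin K$. Put
$$Y_{j+1}=Y_j\cup\{z(y)\},\qquad Q_{j+1}=Q_j\cup\{0,\ldots,\varphi_y(0)\}.$$
Since $\mathcal A$ has no finite $*$-cover, there is an $i$ such that $g_i\ne^*\varphi_q$ for all $q\in Q_{j+1}$. By (B), choose a surviving child $\nu_{j+1}$ of $\nu_j$ with tag $(i,Y_{j+1})$. Then (b) holds for $j+1$. Also,
$$L(\nu_{j+1},P_{Y_{j+1}})\subseteq L(\nu_j,P_{Y_{j+1}})\subseteq L(\nu_j,P_{Y_j}).$$
So (a) for $j+1$ follows from the failure of the search and from (a) for $j$. This proves (4).

**The construction.** It remains to obtain (A)–(D). For $c\in N$, let
$$w_c=0^{c^2}1^{2c+1},$$
a string of length $(c+1)^2$. If $c<c'$, the first $(c+1)^2$ bits of $w_{c'}$ are $0$. So $w_c$ and $w_{c'}$ differ in $2c+1$ positions at which both are defined.

Say that program $e$ *fits* a string $\sigma$ iff $\varphi_e(x)\downarrow=\sigma(x)$ for all but at most $D(e)$ of the $x<|\sigma|$. Say that $\sigma$ is *bad for $i$* iff some $e\le D(\pi(i))$ fits $\sigma$. Both relations are r.e., because $m\le D(x)$ is.

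Suppose $e$ fits both $\sigma w_c$ and $\sigma w_{c'}$, where $c<c'$. At each of the $2c+1$ positions above, $\varphi_e$ fails to agree with at least one of the two strings. Hence $2c+1\le2D(e)$, and so $c<D(e)$. It follows that, for fixed $\sigma$, program $e$ fits $\sigma w_c$ for at most $D(e)+1$ values of $c$. Therefore, for fixed $\sigma$ and $i$, only finitely many of the strings $\sigma w_c$ are bad for $i$.

In particular, we can fix a number $c_0$ such that $w_{c_0}$ is not bad for $0$. Assign $w_{c_0}$ to the root, and let $\sigma_{\nu c}=\sigma_\nu w_c$. The root is never cancelled. Any other node $\nu$ is cancelled iff
$$Z(\nu)\cap K\ne\emptyset\quad\text{or}\quad\sigma_\nu\text{ is bad for }\ell(\nu).$$
The set of cancelled nodes is r.e.

Property (A) holds because no $w_c$ is a prefix of another. Property (C) holds by definition. For (B), a non-leaf has infinitely many children with tag $(i,Z)$, and only finitely many of their strings are bad for $i$. For (D), suppose $\nu$ survives, $f$ extends $\sigma_\nu$, and $\varphi_e=^{D(e)}f$. Then $e$ fits $\sigma_\nu$. As $\sigma_\nu$ is not bad for $\ell(\nu)$, we get $e>D(\pi(\ell(\nu)))$. ∎

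Theorem 7 follows by taking $n=1$ and any r.e. $\mathcal A$ without a finite $*$-cover. Here is a concrete case of Theorem 11.

**Corollary 12** *For each $n\ge1$ there is an r.e. class $\mathcal S$ of $\{0,1\}$-valued primitive recursive functions that contains a finite variant of every such function, has rank $n$, and belongs to $(\mathbf{Ex}_0\cap\mathbf{MEx}^*_n)-\mathbf{MEx}^*_{n-1}$.*

PROOF. The $\{0,1\}$-valued primitive recursive functions form an r.e. class, closed under $\{0,1\}$-valued finite variants. This class has rank $\infty$, since it contains the characteristic function of the multiples of $i+1$ for every $i$. Apply Theorem 11 to it. ∎

## 5 Optimality of the Main Theorem

By Proposition 10, no class in $\mathbf{MEx}^*_n$ with the same finite variants as $\mathcal A$ has a larger rank than that in Theorem 11(3).

The growth in Theorem 11(4) is attained with no mind changes. The output of the $\mathbf{Ex}_0$-learner on $f\in\mathcal S$ can be computed from any program for $f$. It is therefore at most $B(r'(\operatorname{MinProg}(f)))$, for a fixed recursive $r'$.

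We next show that the busy beaver function is needed in Theorem 11(2).

**Theorem 13** *Suppose $n\in N$, $u$ is nondecreasing and not large, and $\mathcal T\in\mathbf{MEx}_n[u,0]$ is r.e. Then $\mathcal T$ has a finite $m$-cover for some $m\in N$.*

PROOF. We use induction on $n$. We may assume that $\mathcal T=\{t_i\mid i\in N\}$ is nonempty. Let $\mathbf M$ and $h$ be as in Definition 4, and let $Q$ be the finite set of Lemma 9. For $q\in Q$, the domain of $\varphi_q$ is cofinite. Fix a total recursive extension $\psi_q$ of $\varphi_q$. For total $f$ we have $\operatorname{dist}(\psi_q,f)\le\operatorname{dist}(\varphi_q,f)$.

Let $p$ be recursive such that program $p(y)$ acts as follows. It computes $\varphi_y(0)$, searches for $i\in N$ and $q\in Q$ with
$$\mathbf M_n(t_i)=q\quad\text{and}\quad\operatorname{dist}(\psi_q,t_i)>\varphi_y(0),$$
and then computes $t_i$. By (†), applied to $h\circ p$, there is a $y\in K$ with $u(h(p(y)))<\varphi_y(0)$. Put $m_0=\varphi_y(0)$. If the search for this $y$ succeeded, we would have
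$$m_0<\operatorname{dist}(\varphi_q,t_i)\le u(h(\operatorname{MinProg}(t_i)))\le u(h(p(y)))<m_0.$$
So the search fails. Consequently $\mathbf M_n$ is undefined throughout the r.e. class
$$\mathcal T'=\{f\in\mathcal T\mid(\forall q\in Q)[\operatorname{dist}(\psi_q,f)>m_0]\}.$$
If $n=0$, then $\mathcal T'$ is empty. If $n>0$, then $\mathcal T'\in\mathbf{MEx}_{n-1}[u,0]$ and the induction hypothesis applies. In both cases $\mathcal T'$ has a finite $m_1$-cover for some $m_1\in N$. Adding the functions $\psi_q$ gives a finite $\max(m_0,m_1)$-cover of $\mathcal T$. ∎

The function $D$ has two roles in Theorem 11(1). It bounds the errors of the competing programs, and it says how much smaller the learner's program is. In neither role can it be a nondecreasing function without a limit-recursive bound, even when mind changes are unrestricted. The argument for the first role is of the kind used for the immunity of minimal indices modulo finite differences [Sch98, ST08].

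**Theorem 14** *Suppose $\mathcal T$ is r.e. and has no finite $*$-cover, $\mathbf M$ $\mathbf{Ex}^*$-identifies $\mathcal T$, and $d:N\to N\cup\{*\}$ is nondecreasing. Each of the following implies that $d$ is bounded by a limit-recursive function.*

1. *For some nondecreasing recursive $h$, $\mathbf M(f)\le h(\operatorname{MinProg}^d(f))$ for all $f\in\mathcal T$.*
2. *$d(\mathbf M(f))<\operatorname{MinProg}(f)$ for all $f\in\mathcal T$.*

PROOF. Let $\mathcal T=\{t_i\mid i\in N\}$. The function $i\mapsto\mathbf M(t_i)$ is recursive in $K$. It is unbounded, since $\mathcal T$ has no finite $*$-cover.

Assume (1). Let $J(e)$ be the least $i$ with $\mathbf M(t_i)>h(e)$. Then $J$ is recursive in $K$. Choose a recursive $j$ and a function $m$ recursive in $K$ such that $j(e,x)=J(e)$ for all $x\ge m(e)$. The operator recursion theorem [Cas74] gives a strictly increasing recursive $p$ with
$$\varphi_{p(y)}(x)=t_{j(p(y),x)}(x).$$
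For $e=p(y)$ we have $\varphi_e=^{m(e)}t_{J(e)}$. If $d(e)\ge m(e)$, then $\operatorname{MinProg}^d(t_{J(e)})\le e$, and so $\mathbf M(t_{J(e)})\le h(e)$. This contradicts the choice of $J(e)$. Hence $d(y)\le d(p(y))<m(p(y))$ for all $y$, and $m\circ p$ is limit-recursive.

Assume (2). Given $y$, use $K$ to find an $i$ with $\mathbf M(t_i)\ge y$, and compute a program $e$ for $t_i$. Then $d(y)\le d(\mathbf M(t_i))<e$, and $e$ was obtained recursively in $K$. ∎

We can now decide Chen's conjecture for every criterion of Definition 4.

**Corollary 15** *Let $n\in N$, and let $u,d:N\to N\cup\{*\}$ be nondecreasing. The following are equivalent.*

1. *Some class in $\mathbf{MEx}_n[u,d]$ is not $*$-isolated.*
2. *$n\ge1$, $u$ is large, and $d$ is bounded by a limit-recursive function.*
3. *For every r.e. class $\mathcal A$ there is an r.e. class $\mathcal S\in\mathbf{MEx}_n[u,d]$ with $[\mathcal S]=[\mathcal A]$.*

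*When these conditions hold, the largest rank of a class in $\mathbf{MEx}_n[u,d]$ is $n$, and an r.e. class attains it.*

PROOF. Assume (1). Then $\mathbf{MEx}_n[u,d]$ contains an r.e. class with no finite $*$-cover. The three conditions in (2) follow from Proposition 10, Theorem 13 and Theorem 14, respectively.

Assume (2). The case $\mathcal A=\emptyset$ of (3) is trivial. For nonempty $\mathcal A$, apply Theorem 11 with a limit-recursive $D\ge d$, to obtain $\mathcal S$, $\mathbf M$ and $r$. Choose a recursive $r'$ with $B(x)\le u(r'(x))$ for all $x$. Choose a nondecreasing recursive $h$ with $h(x)\ge\max(x,r'(r(x)))$. For $f\in\mathcal S$,
$$\mathbf M(f)<\operatorname{MinProg}^D(f)\le\operatorname{MinProg}^d(f)\le h(\operatorname{MinProg}^d(f))$$
and
$$\operatorname{dist}(\varphi_{\mathbf M(f)},f)\le B(r(\operatorname{MinProg}(f)))\le u(h(\operatorname{MinProg}(f))).$$
Thus (3) holds.

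To get (1) from (3), let $\mathcal A$ be the class of constant functions. For this $\mathcal A$, the class constructed in the preceding paragraph has rank $n$ by Theorem 11(3). Proposition 10 excludes any larger rank. ∎
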